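# Finding Stationary Points under Indefinite Löwner Bounds on the Hessian Takes $\kappa^{3/2}$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth strong convexity confines the Hessian, in the Löwner order, between two positive definite matrices. We study the indefinite counterpart, in which the Hessian lies between two unknown matrices that have the same inertia and eigenvalues of modulus in $[\gamma,L]$. We show that the deterministic complexity of reducing the gradient norm by a factor $\tau$ is $\kappa^{3/2}\log(1/\tau)$, where $\kappa=L/\gamma$, up to a factor $\log^2\kappa$. The upper bound is global and dimension-free, uses only function values and gradients, and requires no Lipschitz continuity of the Hessian. The lower bound holds even with exact Hessian-vector products. Consequently, the $O(\kappa)$ rate of MINRES cannot be extended to nonlinear problems with uniformly nonsingular Hessians, by Newton-MR or by any other deterministic matrix-free method. In the convex and convex-concave settings, by contrast, quadratics are already the hardest instances. Given a matrix that approximates the two bounds to any accuracy $\varepsilon$, the same results hold with $\kappa$ replaced by $1+2\varepsilon/\gamma$.

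## 1 Introduction

Consider the problem of finding $x\in\mathbb R^d$ with

$$\|\nabla f(x)\|\le\tau\,\|\nabla f(x_0)\|, \tag{1}$$

where $f$ is smooth and the eigenvalues of its Hessian have modulus in $[\gamma,L]$. Such problems arise in minimization, in min-max optimization, and in the search for saddle points of energy landscapes.

In three classical cases, the dependence of the cost on $\kappa=L/\gamma$ is known.

- For strongly convex $f$, it is $\sqrt\kappa$ [11, 13].
- For indefinite quadratics, it is $\kappa$, attained by MINRES [12, 14].
- For strongly convex-strongly concave $f$, with the two blocks of variables given, it is again $\kappa$ [18, 19].

In the first and third cases, the nonlinear problem is no harder than its quadratic special case.

Newton-MR [16] carries MINRES over to nonlinear problems with indefinite Hessians. Liu and Roosta [9] analyzed it when the Hessian is known only up to an error $\varepsilon$. They require $\varepsilon$ to be a fraction of $\gamma$. For an $L_H$-Lipschitz Hessian, their global iteration bound is proportional to

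$$\kappa^2+L_H\|\nabla f(x_0)\|/\gamma^2 .$$

They also observe that the Löwner-order approximations behind the convex theory lose their meaning for indefinite matrices. This raises two questions. What is the true cost of the nonlinear indefinite problem, and is it that of MINRES? How does this cost grow with the Hessian error once $\varepsilon$ exceeds $\gamma$?

Several lines of work bear on these questions. Hamiltonian gradient descent [1] and Gauss–Newton-type methods for symmetric equations [7] descend on $\|\nabla f\|^2$, as Newton-MR does, and rely on regularity of the Hessian. Lim and Roosta [8] allow arbitrary Hessian errors, but their method minimizes a function that is bounded below. The closest work is that of Su, Zhang and Zhao [17], who study first-order methods for functions with uniformly nonsingular Hessians. To our knowledge, no lower bound growing faster than $\kappa$ was known for that class. We also know of no rate better than $\kappa^2$, free of $L_H$, for the class considered below.

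We answer both questions by keeping the Löwner order and changing the endpoints. We assume that

$$H_-\preceq\nabla^2f(x)\preceq H_+ \quad\text{for all } x,$$

where $H_\pm$ are nonsingular, have the same inertia, and are unknown to the method. This is the finite-dimensional form of the nonresonance condition of Lazer [6] and Ahmad [2]. Our results are as follows.

1. Problem (1) can be solved with $O(\kappa^{3/2}\log^2(2\kappa)\log(2/\tau))$ evaluations (Theorem 1).
2. Every deterministic method needs $\Omega(\kappa^{3/2}\log(1/\tau))$ evaluations for small $\tau$, even with exact Hessian-vector products (Theorem 2).
3. Given an $\varepsilon$-accurate approximation of $H_\pm$, the optimal dependence on $1+\varepsilon/\gamma$ has exponent $3/2$ (Corollaries 1 and 2).

After fixing notation and assumptions, we develop the required perturbation theory in Section 2. Section 3 presents and analyzes the method. Section 4 proves the lower bound and compares the results with the classical rates. Section 5 concludes.

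### 1.1 Notation

Norms are Euclidean for vectors and spectral for matrices. We write $g=\nabla f$, $H(x)=\nabla^2f(x)$ and $g_0=g(x_0)$. The interval $[H_-,H_+]$ consists of the symmetric matrices $H$ with $H_-\preceq H\preceq H_+$. For symmetric $B$, we set $|B|=(B^2)^{1/2}$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants.

One *evaluation* at a pair $(x,v)$ returns $f(x)$, $g(x)$ and $H(x)v$. Our method never uses $H(x)v$. Methods may know $\gamma$ and $L$.

### 1.2 Assumptions on the Objective Function

**Assumption 1 (Indefinite Löwner Bounds).** The function $f$ is twice continuously differentiable. There are symmetric matrices $H_-$ and $H_+$, with eigenvalues in $[-L,-\gamma]\cup[\gamma,L]$ and with the same number of negative eigenvalues, such that $H(x)\in[H_-,H_+]$ for all $x$.

We denote this class by $\mathcal F(\gamma,L)$, where $0<\gamma\le L$. By Weyl's monotonicity theorem, every matrix in $[H_-,H_+]$ has its eigenvalues in $[-L,-\gamma]\cup[\gamma,L]$. The interval contains all averages of Hessians, so

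$$\gamma\|x-y\|\le\|g(x)-g(y)\|\le L\|x-y\|. \tag{2}$$

Hence $\|g\|^2$ attains its minimum. At a minimizer, $Hg=0$ forces $g=0$. By (2), this stationary point is unique.

The choice $H_-=\gamma I$, $H_+=LI$ gives the smooth strongly convex functions, and $H_-=H_+$ gives the nonsingular quadratics. For suitable constants, the class also contains:

- $f_1(y)-f_2(z)+\langle y,Cz\rangle$, with $f_1,f_2$ smooth and strongly convex;
- $f_1(y)+c\langle y,z\rangle$, with $c\neq0$ and $f_1$ any function with bounded Hessian.

In both examples, the coordinates $(y,z)$ may be hidden by an unknown rotation.

## 2 Indefinite Löwner Intervals and Inexact Hessians

A positive definite matrix maps a vector $e$ to a vector that correlates positively with $e$. The next lemma provides a substitute for this fact, uniformly over the interval and over small perturbations of $e$. The splitting in its proof goes back to Lazer [6]. What matters here is the size of the admissible perturbation.

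**Lemma 1 (Common Direction).** *Let $H_\pm$ be as in Assumption 1. For every $e\ne0$, there is a unit vector $n$ such that*

$$\langle Ha,n\rangle\ge\frac{\gamma}{3}\|e\|\qquad\text{whenever}\quad H\in[H_-,H_+]\quad\text{and}\quad\|a-e\|^2\le\frac{\|e\|^2}{24\kappa}.$$

*Proof.* Let $E_+$ be the positive spectral subspace of $H_-$, and let $E_-$ be the negative spectral subspace of $H_+$. For $H\in[H_-,H_+]$, we have

$$\pm\langle y,Hy\rangle\ge\gamma\|y\|^2\quad\text{for } y\in E_\pm .$$

Thus $E_+\cap E_-=\{0\}$. The inertias agree, so $\mathbb R^d=E_+\oplus E_-$. This sum need not be orthogonal.

Let $y\in E_+$. Then $\|H_-y\|^2\le L\langle y,H_-y\rangle$. Since $0\preceq H-H_-\preceq2LI$, we also have $\|(H-H_-)y\|^2\le2L\langle y,(H-H_-)y\rangle$. The triangle and Cauchy–Schwarz inequalities give

$$\|Hy\|^2\le3L\langle y,Hy\rangle .$$

In the same way, $\|Hy\|^2\le-3L\langle y,Hy\rangle$ for $y\in E_-$.

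Write $e=e_++e_-$ with $e_\pm\in E_\pm$, and set $v=e_+-e_-$. The vector $v$ is nonzero and does not depend on $H$. By symmetry of $H$,

$$q:=\langle He,v\rangle=\langle e_+,He_+\rangle-\langle e_-,He_-\rangle\ge\frac\gamma2\left(\|e\|^2+\|v\|^2\right).$$

Moreover, $\|Hv\|^2\le2\|He_+\|^2+2\|He_-\|^2\le6Lq$. Therefore

$$\begin{aligned}
\langle Ha,v\rangle&\ge q-\sqrt{6Lq}\,\|a-e\|\ \ge\ \frac q2-3L\|a-e\|^2\\
&\ge\frac\gamma8\|e\|^2+\frac\gamma4\|v\|^2\ \ge\ \frac\gamma3\|e\|\|v\|.
\end{aligned}$$

Take $n=v/\|v\|$. ∎

**Example 1.** The radius $\kappa^{-1/2}$ has the correct order. For small $c>0$, let

$$H_\pm=\begin{pmatrix}\pm1&c\\c&0\end{pmatrix},\qquad e=(0,1),\qquad a_\pm=(\mp c,1).$$

Here $\kappa$ is of order $c^{-2}$ and $H_+a_++H_-a_-=0$. So no common direction exists at radius $c$.

An approximate Hessian can be used through a change of variables. It may be singular, and its inertia may be wrong.

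**Lemma 2 (Inexact Hessian).** *Let $f\in\mathcal F(\gamma,L)$, and let $\tilde H$ be symmetric with $\|\tilde H-H_\pm\|\le\varepsilon$ for some $\varepsilon>0$. Set $S=|\tilde H|+\varepsilon I$ and $\tilde\kappa=1+2\varepsilon/\gamma$. Then $y\mapsto f(S^{-1/2}y)$ belongs to $\mathcal F(1/\tilde\kappa,1)$.*

*Proof.* Congruence preserves order and inertia, so it suffices to locate the eigenvalues of $S^{-1/2}H_\pm S^{-1/2}$. They have modulus at most one because $-S\preceq H_\pm\preceq S$. The inverse matrix is symmetric and similar to $SH_\pm^{-1}$. Its norm is therefore at most

$$\|SH_\pm^{-1}\|\le\|\tilde HH_\pm^{-1}\|+\varepsilon/\gamma\le1+2\varepsilon/\gamma .\qquad∎$$

## 3 An Accelerated Method

Throughout this section, we divide $f$ by $L$, so that $L=1$ and $\gamma=1/\kappa$.

### 3.1 Merit Function

The smoothness of $\|g\|^2$ depends on third derivatives of $f$. We use instead

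$$M(x,e)=\max_{a\in\mathbb R^d}\left\{\frac{f(x+a)-f(x-a)}2-2\|a\|^2+\|a-e\|^2\right\}. \tag{3}$$

Merit functions of this proximal type are known; compare the D-gap function [15] and, in the present setting, [17]. We claim no novelty for that device. The additional variable $e$ lets us test whether the maximizer stays in the region covered by Lemma 1, and make progress when it does not.

Define

$$\bar g(x,a)=\frac{g(x+a)+g(x-a)}2,\qquad w(x,a)=\frac{g(x+a)-g(x-a)}2.$$

Both maps are $1$-Lipschitz in each argument. Furthermore,

$$w(x,a)=\bar Ha,\qquad\text{where}\quad \bar H=\frac12\int_{-1}^1H(x+ta)\,dt\in[H_-,H_+]. \tag{4}$$

**Lemma 3.** *The maximizer $a=a(x,e)$ in (3) is unique, and the following hold.*

1. *It is the fixed point of the $\frac12$-contraction $a\mapsto\bar g(x,a)/2-e$. It is $1$-Lipschitz in $x$ and $2$-Lipschitz in $e$.*
2. *The gradient $\nabla_xM=w(x,a)$ is $2$-Lipschitz in $x$, and $\nabla_eM=2(e-a)$ is $6$-Lipschitz in $e$.*
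3. $\frac12\|a\|^2+\|e\|^2\le M(x,e)\le\frac32\|a\|^2+\|e\|^2$.
4. $\|g(x)\|^2\le22\,M(x,e)$ *and* $M(x,0)\le\frac32\|g(x)\|^2$.

*Proof.* As a function of $a$, the expression in (3) has gradient $\bar g-2a-2e$ and Hessian between $-3I$ and $-I$. This gives uniqueness and the fixed-point equation. Subtracting two instances of that equation gives

$$\|\Delta a\|\le\tfrac12(\|\Delta x\|+\|\Delta a\|)+\|\Delta e\|,$$

which proves part 1. Part 2 follows from Danskin's theorem and part 1.

Expanding $f(x)$ about $x+a$ and about $x-a$ shows that

$$\left|\frac{f(x+a)-f(x-a)}2-\langle\bar g,a\rangle\right|\le\frac12\|a\|^2.$$

Substituting $\bar g=2a+2e$ proves part 3.

Finally, $\|g(x)\|\le\|\bar g\|+\|a\|\le3\|a\|+2\|e\|$. Cauchy–Schwarz and part 3 give the first claim of part 4. When $e=0$, we have $2\|a\|=\|\bar g\|\le\|g(x)\|+\|a\|$, which gives the second. ∎

### 3.2 Algorithm

Fix the parameters

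$$K=\lceil\sqrt\kappa\rceil,\qquad\beta=\gamma/50,\qquad\delta=10^{-5}\gamma^2.$$

At a pair $(x,e)$, let $\hat a$ be the result of $\lceil\log_2(3/\delta)\rceil$ steps of the contraction in Lemma 3, started at zero. Let $\hat w=w(x,\hat a)$, and let $\hat M(x,e)$ be the expression in (3) evaluated at $\hat a$. Computing these quantities takes $O(\log 2\kappa)$ evaluations.

The following procedure alternates gradient steps with searches along the sum of the previous gradients. This mechanism is due to Nemirovski [10]. Bisection is used for a related purpose in [5].

**Procedure Stage$(x,e,r)$.** Set $s=0$. Repeat the following steps $K$ times, and then return $(x,e)$.

1. *Line search, skipped if $s=0$.* Let $\hat h(t)=\hat M(x-trs/\|s\|,\,e)+\beta r^2t$.
   - If $\hat h(1)\le\hat h(0)$, return $(x-rs/\|s\|,\,e)$.
   - Otherwise, bisect $[0,1]$, maintaining an interval $[l,u]$ with $\hat h(l)\le\hat h(0)<\hat h(u)$, until $u-l\le\beta$. Replace $x$ by $x-lrs/\|s\|$.
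2. *Test.* Compute $\hat a$ and $\hat w$ at $(x,e)$. If $\|\hat a-e\|\ge r\sqrt\gamma/10$, return $(x,\,e+(\hat a-e)/3)$.
3. *Gradient step.* Replace $x$ by $x-\hat w/2$ and $s$ by $s+\hat w$.

**Algorithm 1.** Given $x_0$ with $g_0\neq0$, set $e_0=0$. For $k=0,1,\dots$, set

$$r_k^2=\tfrac32\|g_0\|^2(1-\gamma/1000)^k,\qquad(x_{k+1},e_{k+1})=\text{Stage}(x_k,e_k,r_k).$$

### 3.3 Convergence Analysis

**Lemma 4 (Progress of One Stage).** *If $M(x,e)\le r^2$, then the output of* Stage$(x,e,r)$ *satisfies $M\le(1-\gamma/1000)r^2$.*

*Proof.* Replacing $f$ by $f(r\,\cdot)/r^2$ and $(x,e)$ by $(x,e)/r$, we may assume $r=1$.

*Evaluation errors.* Suppose the current point has $M\le2$. By Lemma 3, the maximizer has norm at most $2$ there, and at most $3$ at every trial point of the line search. At all these points,

$$\|\hat a-a\|\le\delta,\qquad\|\hat w-w\|\le\delta,\qquad|\hat M-M|\le\tfrac32\delta^2\le\delta .$$

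Hence the line search increases $M$ by at most $2\delta$. The gradient step changes $M$ by at most

$$-\tfrac12\langle w,\hat w\rangle+\tfrac14\|\hat w\|^2\le-\tfrac18\|\hat w\|^2+\tfrac12\delta^2. \tag{5}$$

Over the whole stage, these error terms add up to at most $3K\delta\le6\cdot10^{-5}\gamma$. By induction, $M\le2$ at every current point, so the error bounds hold throughout.

*Early returns.* A return in step 1 decreases $M$ by at least $\beta-2\delta$. By Lemma 3(2), a return in step 2 decreases it by at least

$$\tfrac13\|\hat a-e\|\left(\|\hat a-e\|-2\delta\right)\ge\gamma/400.$$

Either decrease proves the claim.

*A full stage.* Suppose there is no early return. Let $a_j$ and $\hat w_j$ denote the exact maximizer and the computed gradient in step 2 of pass $j=0,\dots,K-1$. Then $\|a_j-e\|\le0.101\sqrt\gamma$ for every $j$.

If $\|e\|<1/2$, Lemma 3(3) gives $M\le\frac32(0.601)^2+\frac14<0.8$ at the input, and the claim follows. We may thus assume $\|e\|\ge1/2$. Since $0.101<1/\sqrt{96}$, Lemma 1 and (4) provide a single unit vector $n$ with

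$$\langle\hat w_j,n\rangle\ge\gamma/6-\delta\ge0.16\gamma\quad\text{for all } j.$$

With $s_j=\sum_{i<j}\hat w_i$, it follows that

$$\|s_K\|\ge0.16\,K\gamma. \tag{6}$$

We now bound $\|s_K\|$ from above. Consider the line search of pass $j$, and let $h$ be the exact counterpart of $\hat h$. Its derivative is $2$-Lipschitz. The final interval has length $\lambda\in(\beta/2,\beta]$, and

$$-2\delta\le h(u)-h(l)\le\lambda h'(l)+\lambda^2.$$

Thus $h'(l)\ge-\beta-4\delta/\beta$. At the accepted point, $h'(l)=\beta-\langle w,s_j\rangle/\|s_j\|$. Therefore

$$\langle\hat w_j,s_j\rangle\le(2\beta+4\delta/\beta+\delta)\|s_j\|\le3\beta\|s_j\|.$$

This also holds when $s_j=0$. Consequently $\|s_{j+1}\|^2\le(\|s_j\|+3\beta)^2+\|\hat w_j\|^2$, and induction gives

$$\|s_K\|\le3\beta K+\Big(\sum_{j<K}\|\hat w_j\|^2\Big)^{1/2}.$$

Together with (6), this yields $\sum_j\|\hat w_j\|^2\ge(K\gamma/10)^2\ge\gamma/100$. By (5), the final value of $M$ is at most

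$$1-\gamma/800+6\cdot10^{-5}\gamma\le1-\gamma/1000.\qquad∎$$

**Theorem 1 (Upper Bound).** *For $f\in\mathcal F(\gamma,L)$ and any starting point, the iterates of Algorithm 1 satisfy*

$$\|g(x_k)\|^2\le33\left(1-\frac1{1000\kappa}\right)^k\|g_0\|^2.$$

*For $0<\tau<1$, the algorithm attains (1) with $O\big(\kappa^{3/2}\log^2(2\kappa)\log(2/\tau)\big)$ function and gradient evaluations.*

*Proof.* Lemma 3(4) and Lemma 4 give $M(x_k,e_k)\le r_k^2$ for all $k$. Hence $\|g(x_k)\|^2\le22r_k^2$. Each stage makes $O(\sqrt\kappa\log2\kappa)$ computations of $(\hat a,\hat w,\hat M)$, and each of these takes $O(\log2\kappa)$ evaluations. ∎

Combining Theorem 1 with Lemma 2 gives the following.

**Corollary 1 (Arbitrary Hessian Error).** *In the setting of Lemma 2, a point with $\|S^{-1/2}g(x)\|\le\tau\|S^{-1/2}g_0\|$ can be found with*

$$O\big(\tilde\kappa^{3/2}\log^2(2\tilde\kappa)\log(2/\tau)\big)$$

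*evaluations, where $\tilde\kappa=1+2\varepsilon/\gamma$. The bound does not depend on $L$.*

**Remark 1.** Corollary 1 places no restriction on $\varepsilon$, on the rank of $\tilde H$, or on its pseudo-inverse. It uses one matrix that approximates both endpoints, whereas [9] uses a separate approximation at each iterate. Linear algebra with $\tilde H$ is not counted as an evaluation.

**Remark 2.** Suppose only that every Hessian has eigenvalues of modulus in $[\gamma,L]$. Hadamard's global inverse function theorem still gives (2), so $\|w\|\ge\gamma\|a\|$. Lemma 3 then yields $\gamma^2M\lesssim\|\nabla M\|^2$, and gradient descent on $M$ has the unaccelerated rate $\kappa^2$. We do not claim this rate as new; see [17] for that class. The improvement in Theorem 1 comes from (6), which shows that successive gradients cannot cancel.

## 4 A Matching Lower Bound

We use the zero-chain framework [3, 11], in which each evaluation reveals only a few new coordinates. For a quadratic chain with condition number $\kappa$, the solution decays over $O(\kappa)$ coordinates [4]. We need it to persist over $\kappa^{3/2}$ coordinates.

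Our function passes a signal through a sequence of blocks, losing about a fraction $m^{-2}$ in each. Every block contains a nonlinear gate, which stays closed until the method has traversed a side path of about $2m$ coordinates. The main work is to show that the condition number is only $O(m^2)$. The signal then survives for order $m^3$ coordinates.

The scalar symbols in this section are independent of those in Section 3.

### 4.1 The Gate

Let $\psi(t)=\sqrt{1+t^2}-1$. Let $\sigma$ be a $C^\infty$ function with $0\le\sigma'\le1$, $\sigma=0$ on $(-\infty,1]$, and $\sigma'=1$ on $[2,\infty)$. In particular, $\sigma(t)\ge t-2$. Let $\Psi$ and $\Sigma$ be antiderivatives of $\psi$ and $\sigma$.

Given $(\alpha,a,b)\in\mathbb R^3$, define $\phi,A,B,P,Q$ by

$$\begin{gathered}
2A=a-\alpha-\psi(\phi),\qquad2B=b+\alpha-\psi(\phi),\\
P=\sigma(A),\qquad Q=\sigma(B),\qquad\phi=\alpha-P+Q.
\end{gathered} \tag{7}$$

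This is a fixed-point equation for $\phi$. Its right-hand side has derivative $\psi'(\phi)(\sigma'(A)-\sigma'(B))/2$, of modulus at most $1/2$. So $\phi$ is unique and depends smoothly on $(\alpha,a,b)$. Define

$$\Gamma(\alpha,a,b)=-2\Sigma(A)+2\Sigma(B)-\Psi(\phi)+\psi(\phi)(\phi-\alpha).$$

The partial derivative of this expression in $\phi$ is $\psi'(\phi)(P-Q+\phi-\alpha)=0$. Hence

$$\nabla\Gamma=\big(P+Q-\psi(\phi),\,-P,\,Q\big). \tag{8}$$

Two special cases follow by substitution in (7).

- *Closed gate.* If $a=b=0$, then $\phi=\alpha$ and $P=Q=0$ for every $\alpha$. This uses $\psi(\alpha)\ge|\alpha|-1$.
- *Transmitting gate.* If $\alpha=0$ and $a=b$, then $\phi=0$ and $P=Q=\sigma(a/2)$.

To describe the Hessian, let $\omega=(\theta,\theta',\chi)$ range over $\Omega=[0,1]^2\times[-1,1]$. Consider the linearization of (7), in which $\psi$ now denotes a scalar unknown:

$$\begin{gathered}
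2A=a-\alpha-\psi,\qquad2B=b+\alpha-\psi,\\
P=\theta A,\qquad Q=\theta'B,\qquad\psi=\chi\phi,\qquad\phi=\alpha-P+Q.
\end{gathered} \tag{9}$$

This system is uniquely solvable for the same reason as (7). Let $G(\omega)$ be the matrix that maps $(\alpha,a,b)$ to $(P+Q-\psi,-P,Q)$. It is continuous on $\Omega$, and differentiating (7) and (8) gives

$$\nabla^2\Gamma=G\big(\sigma'(A),\sigma'(B),\psi'(\phi)\big).$$

**Lemma 5.** *For every $\omega\in\Omega$, the matrix $G(\omega)$ is symmetric and*

$$G(1,0,1)\preceq G(\omega)\preceq G(0,1,-1).$$

*Proof.* Put $v=(\alpha,a,b)$. Treat $\phi$ and $\psi$ as free variables, define $A$ and $B$ by the first line of (9), and consider

$$-2\theta A^2+2\theta'B^2-\chi\phi^2+2\psi(\phi-\alpha).$$

Its stationarity conditions in $(\phi,\psi)$ are the last two equations of (9). The stationary value is a quadratic form in $v$ with gradient $2G(\omega)v$. Thus $G(\omega)$ is symmetric, and the value equals $\langle v,G(\omega)v\rangle$.

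By stationarity, the derivatives of this value in $\theta$, $\theta'$ and $\chi$ are $-2A^2$, $2B^2$ and $-\phi^2$. Their signs give the ordering. ∎

### 4.2 The Hard Function

Fix integers $m\ge2$ and $N\ge1$, and set

$$\rho=1-m^{-2},\qquad R=8m\rho^{-N}.$$

The variables are $s,t$, followed by $N$ blocks of $2m+4$ coordinates each. Block $i$ is ordered as

$$\alpha_i,\ \zeta_{i1},\ \eta_{i1},\ \zeta_{i2},\ \dots,\ \eta_{i,m-1},\ \zeta_{im},\ p_i,\ q_i,\ a_i,\ b_i .$$

We use the abbreviations $\eta_{i0}=\alpha_i/\sqrt m$, $\eta_{im}=(p_i-q_i)/\sqrt m$ and $\alpha_{N+1}=0$. Define

$$\begin{aligned}
F={}&s\left(\frac tm-R\right)-\rho t\alpha_1+\sum_{i=1}^N\sum_{j=1}^m\zeta_{ij}(\eta_{i,j-1}-\eta_{ij})\\
&+\sum_{i=1}^N\Big[\Gamma(\alpha_i,a_i,b_i)+a_ip_i-b_iq_i-p_i^2+q_i^2-\rho\alpha_{i+1}(p_i+q_i)\Big].
\end{aligned}$$

Write $\psi_i=\psi(\phi_i)$, and read $p_0+q_0$ as $t$. The partial derivatives are

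$$\begin{aligned}
\partial_sF&=t/m-R,\\
\partial_tF&=s/m-\rho\alpha_1,\\
\partial_{\alpha_i}F&=P_i+Q_i-\psi_i+\zeta_{i1}/\sqrt m-\rho(p_{i-1}+q_{i-1}),\\
\partial_{\zeta_{ij}}F&=\eta_{i,j-1}-\eta_{ij}&&(1\le j\le m),\\
\partial_{\eta_{ij}}F&=\zeta_{i,j+1}-\zeta_{ij}&&(1\le j<m),\\
\partial_{p_i}F&=a_i-2p_i-\rho\alpha_{i+1}-\zeta_{im}/\sqrt m,\\
\partial_{q_i}F&=-b_i+2q_i-\rho\alpha_{i+1}+\zeta_{im}/\sqrt m,\\
\partial_{a_i}F&=p_i-P_i,\\
\partial_{b_i}F&=Q_i-q_i.
\end{aligned} \tag{10}$$

Let $V_j$ be the span of the first $j$ coordinate vectors, with $V_0=\{0\}$.

**Lemma 6 (Chain Property).** *If $x,v\in V_j$, then $\nabla F(x)$ and $\nabla^2F(x)v$ lie in $V_{j+4}$.*

*Proof.* Consider a coordinate beyond position $j+4$. That coordinate, its four predecessors and all its successors vanish at $x$. Inspection of (10) shows that the corresponding derivative is zero. For $\alpha_i$, this uses $\nabla\Gamma(0)=0$. For $a_i$ and $b_i$, it uses the closed gate, which gives $P_i=Q_i=0$ whatever the value of $\alpha_i$. Differentiating along $v$ proves the second claim. ∎

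**Lemma 7 (Conditioning).** *There is an absolute constant $C_0\ge1$ such that $F\in\mathcal F\big(1/(C_0m^2),\,C_0\big)$ for all $m$ and $N$.*

*Proof.* For $\boldsymbol\omega\in\Omega^N$, let $\mathcal H(\boldsymbol\omega)$ be the Hessian of $F$ with the Hessian of the $i$th gate replaced by $G(\omega_i)$. Each row has a bounded number of bounded entries, so $\|\mathcal H(\boldsymbol\omega)\|\lesssim1$. We will prove that

$$\mathcal H(\boldsymbol\omega)v=h\quad\Longrightarrow\quad\|v\|\lesssim m^2\|h\|. \tag{11}$$

This suffices. Indeed, (11) makes all these matrices nonsingular, and they have the same inertia because $\Omega^N$ is connected. By Lemma 5, two of them bound every Hessian of $F$ from below and above.

Denote the coordinates of $v$ by the same letters as the variables. The rows of $\mathcal H(\boldsymbol\omega)v$ are then given by (10), with $R$ omitted and with $P_i,Q_i,\psi_i$ determined by (9).

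Let $h_0$ be the norm of the first two entries of $h$, and let $h_i$ be the norm of its $i$th block. The symbol $\epsilon_i$ stands for a quantity that is $O(h_{i-1}+h_i)$, possibly different at each occurrence. Put

$$u_0=t,\qquad u_i=P_i+Q_i,\qquad z_i=\zeta_{i1}/\sqrt m-\psi_i .$$

*Step 1: the side paths.* The $a_i$ and $b_i$ rows give $p_i=P_i+O(h_i)$ and $q_i=Q_i+O(h_i)$. Summing the $\zeta$ rows and the $\eta$ rows, and using Cauchy–Schwarz, gives

$$\eta_{ij}=\alpha_i/\sqrt m+O(\sqrt m\,h_i),\qquad\zeta_{ij}=\zeta_{i1}+O(\sqrt m\,h_i)\qquad(1\le j\le m). \tag{12}$$

Taking $j=m$ in the first relation, and recalling that $\phi_i=\alpha_i-P_i+Q_i$, we obtain

$$|\psi_i|\le|\phi_i|\lesssim mh_i. \tag{13}$$

*Step 2: the relation across a block.* The $\alpha_i$, $p_i$ and $q_i$ rows now read

$$\begin{aligned}
z_i&=\rho u_{i-1}-u_i+\epsilon_i,\\
a_i&=2P_i+\rho\alpha_{i+1}+z_i+\psi_i+\epsilon_i,\\
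b_i&=2Q_i-\rho\alpha_{i+1}+z_i+\psi_i+\epsilon_i.
\end{aligned} \tag{14}$$

Set $X_i=2A_i+\phi_i$ and $Y_i=2B_i-\phi_i$. Substituting (14) into (9) gives

$$X_i=\rho(u_{i-1}+\alpha_{i+1})+\epsilon_i,\qquad Y_i=\rho(u_{i-1}-\alpha_{i+1})+\epsilon_i. \tag{15}$$

On the other hand, $u_i+\alpha_i=2P_i+\phi_i$ and $u_i-\alpha_i=2Q_i-\phi_i$. Hence

$$u_i+\alpha_i=\theta_iX_i+(1-\theta_i)\phi_i,\qquad u_i-\alpha_i=\theta_i'Y_i-(1-\theta_i')\phi_i. \tag{16}$$

*Step 3: an energy estimate.* The right-hand sides in (16) are convex combinations. With $D_i=(1-\theta_i)X_i^2+(1-\theta_i')Y_i^2$, convexity of the square gives

$$2(u_i^2+\alpha_i^2)+D_i\le X_i^2+Y_i^2+2\phi_i^2.$$

Since $1-\rho=m^{-2}$, convexity also gives $(\rho y+\epsilon)^2\le\rho y^2+m^2\epsilon^2$ for all real $y$ and $\epsilon$. By (13) and (15),

$$2(u_i^2+\alpha_i^2)+D_i\le2\rho(u_{i-1}^2+\alpha_{i+1}^2)+O\big(m^2(h_{i-1}^2+h_i^2)\big).$$

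Sum over $i$. The $s$ row gives $|u_0|\le mh_0$, and $\alpha_{N+1}=0$. Therefore

$$\alpha_1^2+\frac1{m^2}\sum_{i=1}^N(u_i^2+\alpha_i^2)+\sum_{i=1}^ND_i\lesssim m^2\|h\|^2. \tag{17}$$

By (14)–(16),

$$2z_i=(1-\theta_i)X_i+(1-\theta_i')Y_i+(\theta_i-\theta_i')\phi_i+\epsilon_i .$$

Thus $z_i^2\lesssim D_i+\phi_i^2+\epsilon_i^2$. From (13) and (17), we conclude that

$$\sum_i(z_i^2+\psi_i^2)\lesssim m^2\|h\|^2. \tag{18}$$

*Step 4: recovering all coordinates.* The first two rows and (17) give $|t|\le m\|h\|$ and $|s|\le m(|\alpha_1|+h_0)\lesssim m^2\|h\|$.

We have $P_i+Q_i=u_i$ and $P_i-Q_i=\alpha_i-\phi_i$. So (13), (14), (17) and (18) bound the norms of the sequences $(\alpha_i)$, $(p_i)$, $(q_i)$, $(a_i)$ and $(b_i)$ by $O(m^2\|h\|)$.

Finally, (12) gives

$$\sum_{i,j}\eta_{ij}^2\lesssim\sum_i(\alpha_i^2+m^2h_i^2),\qquad\sum_{i,j}\zeta_{ij}^2\lesssim m^2\sum_i(z_i^2+\psi_i^2+h_i^2).$$

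Both sums are $O(m^4\|h\|^2)$ by (17) and (18). This proves (11). ∎

**Lemma 8 (Slow Decay).** *Let $N=n+m^2$. If $x$ vanishes on blocks $n+1,\dots,N$, then*

$$\|\nabla F(x)\|\ge\frac{\rho^N}{3C_0}\,\|\nabla F(0)\|.$$

*Proof.* Define $u_0=mR$ and $u_i=2\sigma(\rho u_{i-1}/2)$. By (10) and the transmitting case of the gate, the stationary point $x^\star$ is

$$\begin{gathered}
s=0,\qquad t=mR,\qquad\alpha_i=\eta_{ij}=0,\\
p_i=q_i=u_i/2,\qquad a_i=b_i=\rho u_{i-1},\qquad\zeta_{ij}=\sqrt m\,(\rho u_{i-1}-u_i).
\end{gathered}$$

Since $u_i\ge\rho u_{i-1}-4$, the choice of $R$ gives

$$u_i\ge\rho^imR-4m^2\ge\rho^NmR/2\qquad(i\le N).$$

The coordinates $p_i,q_i$ of the last $m^2$ blocks alone show that $\|x-x^\star\|\ge m^2\rho^NR/3$. Now apply (2) and Lemma 7, and note that $\|\nabla F(0)\|=R$. ∎

### 4.3 Complexity

**Theorem 2 (Lower Bound).** *There are absolute constants $c,C,\kappa_*>0$ with the following property. Let $L/\gamma=\kappa\ge\kappa_*$ and $k\ge1$. For every deterministic method that makes at most $k$ evaluations, there is a $C^\infty$ function $f\in\mathcal F(\gamma,L)$, in dimension $O(k+\kappa^{3/2})$, for which the output $x$ satisfies*

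$$\|g(x)\|\ge c\,\exp\!\big(-Ck/\kappa^{3/2}\big)\,\|g_0\|.$$

*Proof.* By translation, assume $x_0=0$. Take

$$\kappa_*=4C_0^2,\qquad m=\lfloor\sqrt\kappa/C_0\rfloor,\qquad n=\lceil2k/m\rceil,\qquad N=n+m^2 .$$

Let $D=2+N(2m+4)$ be the number of variables of $F$, and let $d=D+2k+1$. For $U\in\mathbb R^{d\times D}$ with orthonormal columns, set

$$f(x)=\frac L{C_0}\left(F(U^\top x)+\frac12\|x-UU^\top x\|^2\right).$$

By Lemma 7, $f\in\mathcal F(\gamma,L)$.

We choose $U$ while the method runs. After its $l$th query $(x_l,v_l)$, choose columns $4l-3,\dots,4l$ orthogonal to the earlier columns and to all vectors queried so far. After the output is produced, choose the remaining columns orthogonal to the earlier columns, all queried vectors and the output. The dimension $d$ leaves room for these choices.

Then $U^\top x_l$ and $U^\top v_l$ lie in $V_{4(l-1)}$. By Lemma 6, the $l$th answer depends only on the first $4l$ columns. The construction is therefore well defined and consistent with the final $f$.

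The output satisfies $U^\top x\in V_{4k}$, so $U^\top x$ vanishes beyond block $n$. Since $\rho^{m^2}\ge1/4$, Lemma 8 gives

$$\frac{\|g(x)\|}{\|g_0\|}\ge\frac{\rho^N}{3C_0}\ge\frac{4^{-2k/m^3}}{48C_0}.$$

The result follows from $m\ge\sqrt\kappa/(2C_0)$. ∎

**Corollary 2 (Cost of Hessian Error).** *Let $\varepsilon/\gamma\ge\kappa_*$. In the setting of Corollary 1, every deterministic method needs at least $C^{-1}(\varepsilon/\gamma)^{3/2}\log(c/\tau)$ evaluations in the worst case. This remains true if every evaluation also returns a full matrix within $\varepsilon$ of $H(x)$.*

*Proof.* Apply Theorem 2 with $L=\varepsilon$. The zero matrix is an admissible approximation of $H_\pm$ and of every $H(x)$, and it gives $S=\varepsilon I$. ∎

### 4.4 Comparison with Newton-MR and the Classical Rates

Table 1 lists the optimal number of evaluations, omitting the factor $\log(1/\tau)$.

| Hessian structure | Quadratic $f$ | General $f$ | Reference |
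|---|---|---|---|
| Strongly convex | $\sqrt\kappa$ | $\sqrt\kappa$ | [11, 13] |
| Strongly convex-strongly concave, blocks given | $\kappa$ | $\kappa$ | [18, 19] |
| Indefinite Löwner bounds | $\kappa$ | $\kappa^{3/2}$, up to $\log^2\kappa$ | [12, 14]; Theorems 1 and 2 |

*Table 1: Deterministic complexity of (1) in high dimension.*

The function in Theorem 2 has a uniformly nonsingular Hessian. That Hessian is also Lipschitz, because $\sigma''$ and $\psi''$ are bounded. The function therefore satisfies all four assumptions placed on the objective in [9]. In particular, the lower bound applies to the total work of Newton-MR under any deterministic choice of line search and inner stopping rule. In the other direction, Theorem 1 replaces the factor $\kappa^2+L_H\|g_0\|/\gamma^2$ by $\kappa^{3/2}\log^2(2\kappa)$ on $\mathcal F(\gamma,L)$, and it counts individual evaluations.

## 5 Conclusions

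Under indefinite Löwner bounds on the Hessian, the optimal exponent of the condition number is $3/2$. The same exponent governs the cost of a Hessian error that exceeds the spectral gap. Nonlinearity thus costs a factor $\sqrt\kappa$ over MINRES, up to logarithms, whereas it costs only a constant factor in the convex case.

Three questions remain open. The two bounds differ by a factor $\log^2\kappa$. The lower bound is proved only for deterministic methods. Finally, for the larger class in which each Hessian is merely required to have eigenvalues of modulus in $[\gamma,L]$, Theorem 2 and Remark 2 place the optimal exponent between $3/2$ and $2$.

## References

[1] J. Abernethy, K. A. Lai and A. Wibisono. Last-iterate convergence rates for min-max optimization. arXiv:1906.02027, 2019.

[2] S. Ahmad. An existence theorem for periodically perturbed conservative systems. *Michigan Math. J.* 20, 1973.

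[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[4] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.

[5] O. Hinder, A. Sidford and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.

[6] A. C. Lazer. Application of a lemma on bilinear forms to a problem in nonlinear oscillations. *Proc. Amer. Math. Soc.* 33, 1972.

[7] D. Li and M. Fukushima. A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations. *SIAM J. Numer. Anal.* 37, 1999.

[8] A. Lim and F. Roosta. Complexity guarantees for nonconvex Newton-MR under inexact Hessian information. arXiv:2308.09912, 2023.

[9] Y. Liu and F. Roosta. Convergence of Newton-MR under inexact Hessian information. arXiv:1909.06224, 2019.

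[10] A. Nemirovski. Orth-method for smooth convex optimization. *Izv. AN SSSR, Tekhn. Kibernet.*, no. 2, 1982.

[11] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM J. Numer. Anal.* 12, 1975.

[15] J.-M. Peng. Equivalence of variational inequality problems to unconstrained minimization. *Math. Program.* 78, 1997.

[16] F. Roosta, Y. Liu, P. Xu and M. W. Mahoney. Newton-MR: Inexact Newton method with minimum residual sub-problem solver. arXiv:1810.00303, 2018.

[17] H. Su, L. Zhang and J. Zhao. First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946, 2026.

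[18] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* 60, 1995.

[19] J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* 194, 2022.
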